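\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Square-Root Rate Bound for Over-Relaxed ADMM\\ under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fran\c{c}a and Bento (2016) found a closed formula for the convergence rate of
the over-relaxed Alternating Direction Method of Multipliers (ADMM). It shows
that the tuned method needs $O(\sqrt{\kappa})$ iterations per digit of accuracy,
where $\kappa$ is a condition number. Their theorem requires an invertible
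constraint matrix and an objective term that is both smooth and strongly convex.
We prove an explicit bound with the same dependence on $\kappa$ and on the
penalty when that term has only one of the two properties, and the primal or the
dual objective grows quadratically. Solutions need not be unique, and no momentum
or restart is added. In this setting, contracting the distance to the solutions
one step at a time cannot give better than order $\kappa$. For large $\kappa$ our
bound is within a factor $3/2$ of the best possible. We also show that the growth
constant bounds the iteration count from below on each individual problem, and
that on each problem tuned ADMM needs at most the square root, up to constants,
of the number of iterations of proximal Gradient Descent (GD).
\end{abstract}

\section{Introduction}

We study problems of the form
\begin{equation}\label{problem}
\text{minimize}\quad f(x)+g(z)\qquad\text{subject to}\quad Ax+Bz=c,
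\end{equation}
where $A$ and $B$ are real matrices. Define closed convex functions $\hat f$ and
$\hat g$ through their conjugates, $\hat f^*(y)=f^*(A^Ty)$ and
$\hat g^*(y)=g^*(-B^Ty)+c^Ty$. Up to closure, $\hat f(v)=\inf\{f(x):Ax=v\}$ and
$\hat g(v)=\inf\{g(z):c-Bz=v\}$. The primal and dual objectives, both to be
minimized, are
\begin{equation*}
P(v)=\hat f(v)+\hat g(v),\qquad D(y)=\hat f^*(-y)+\hat g^*(y).
\end{equation*}
We say that $h$ has quadratic growth, and write $h\in Q(\sigma)$, if $h$ attains
its minimum and $h-\min h\ge\frac{\sigma}{2}\dist(\cdot,\argmin h)^2$. Our
hypotheses are the following.

\begin{assumption}\label{assumption}\leavevmode
\begin{enumerate}
\item Both $f$ and $g$ are proper closed convex functions, \eqref{problem} has a
KKT point, and the minima in Algorithm~\ref{ADMM} are attained.
\item For some $\hat m,\hat L\in(0,\infty)$, one of the following holds:
\begin{enumerate}
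\item[(a)] $\hat f$ has an $\hat L$-Lipschitz gradient and $P\in Q(\hat m)$;
\item[(b)] $\hat f$ is $\hat m$-strongly convex and $D\in Q(1/\hat L)$.
\end{enumerate}
\end{enumerate}
\end{assumption}

The method we analyze is over-relaxed ADMM with a constant penalty $\rho>0$ and a
constant relaxation $0<\alpha<2$.

\begin{algorithm}
\caption{Over-relaxed ADMM}\label{ADMM}
\begin{algorithmic}[1]
\STATE Choose $z_0$ and $u_0$
\FOR{$t=0,1,2,\dots$}
\STATE $x_{t+1}\in\argmin_x f(x)+\frac{\rho}{2}\|Ax+Bz_t-c+u_t\|^2$
\STATE $z_{t+1}\in\argmin_z g(z)+\frac{\rho}{2}
        \|\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz-\alpha c+u_t\|^2$
\STATE $u_{t+1}=u_t+\alpha Ax_{t+1}-(1-\alpha)Bz_t+Bz_{t+1}-\alpha c$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $f$ is smooth and strongly convex and $A$ is invertible, the worst-case rate
of this method is known. Using the integral quadratic constraints of
\cite{Lessard}, the authors of \cite{Nishihara} bounded it by a semidefinite
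program. Fran\c{c}a and Bento \cite{FB} solved that program in closed form, and
Giselsson and Boyd \cite{GB} obtained the same rate, together with the range
$\alpha\ge2$, by an operator argument. The formula is attained, so it cannot be
lowered in terms of the same constants. However, it gives no information when $A$
loses rank, or when $f$ loses smoothness or strong convexity. ADMM often still
converges linearly in these cases, and this is usually explained by growth
conditions or error bounds \cite{ZAK,PVZ,AZ}.

Does the square-root dependence on the condition number survive when only
quadratic growth is left? We show that it does, with explicit constants, and that
no weaker condition can replace quadratic growth.

\section{Main results}

As in \cite{FB}, let
\begin{equation}\label{parameters}
\kappa=\hat L/\hat m,\qquad \rho_0=\rho\,(\hat m\hat L)^{-1/2},\qquad
\chi(x)=\max(x,x^{-1}).
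\end{equation}
The theorem that we extend reads as follows.

\begin{theorem}[See \cite{FB}]\label{old}
Let $f$ be $m$-strongly convex with $L$-Lipschitz gradient, let $g$ be proper,
closed and convex, let $A$ be invertible and let $B$ have full column rank. Put
$\hat m=m/\sigma_{\max}^2(A)$ and $\hat L=L/\sigma_{\min}^2(A)$. For
$0<\alpha<2$, the distance from $[z_t,u_t]$ to the fixed point of
Algorithm~\ref{ADMM} is $O(\tau_0^t)$, where
\begin{equation}\label{old_rate}
\tau_0=1-\frac{\alpha}{1+\chi(\rho_0)\sqrt\kappa}.
\end{equation}
\end{theorem}

These hypotheses make $P$ and $D$ strongly convex, and they imply both (a) and
(b) with the same $\hat m$ and $\hat L$. Assumption~\ref{assumption} is much
weaker. If $f$ is $m$-strongly convex, then $\hat f$ is strongly convex with
$\hat m=m/\|A\|^2$ for every $A\ne0$. If moreover $\nabla f$ and $\nabla g$ have
Lipschitz constants $L_f,L_g\in(0,\infty]$, with $\infty$ meaning no smoothness,
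then $D(y)-\frac12y^THy$ is convex for $H=AA^T/L_f+BB^T/L_g$. Hence (b) holds
with $\hat L=1/\lambda_{\min}(H)$ whenever $H\succ0$, which does not require $A$
or $B$ to have full rank. Even when Theorem~\ref{old} applies, our $\kappa$ can
be smaller by an arbitrary factor. For $A=\mathrm{diag}(1,\epsilon)$ with
$0<\epsilon<1$, $B=[0,1]^T$ and $m=L_f=L_g=1$, it equals $1$ instead of
$\epsilon^{-2}$. Finally, quadratic growth allows a continuum of minimizers.

The closest earlier results are of three kinds. First,
\cite{DengYin,Giselsson,BR,MLG} give rates for other ways of distributing strong
convexity, smoothness and rank between the two blocks. Second, \cite{ZAK} shows
that, in the presence of strong convexity, ADMM converges linearly if and only if
the dual satisfies a Polyak--\L{}ojasiewicz inequality, and \cite{PVZ,AZ} derive
rates from an error bound for the Douglas--Rachford operator. The rates of
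\cite{PVZ,AZ} are one-step contraction factors for the distance to the fixed
points. We will see that, under Assumption~\ref{assumption}, such a factor cannot
be smaller than $\sqrt{1-1/\kappa}$. Third, faster rates under growth conditions
are known for methods with restarts or momentum \cite{NNG,DLY,ADLR}. We know of
no such rate for Algorithm~\ref{ADMM} itself.

To state our results, let $v_t=c-Bz_t$ and $\varphi_t=[v_t,u_t]$, and define
\begin{equation*}
\Omega=\{[v,u]:\rho u\in\partial\hat g(v),\ -\rho u\in\partial\hat f(v)\},
\qquad e_t=\dist(\varphi_t,\Omega).
\end{equation*}
The set $\Omega$ consists of the primal and scaled dual solutions. It contains
$[Ax_*,y_*/\rho]$ for every KKT point $(x_*,z_*,y_*)$. We also put
\begin{equation*}
(a,b)=(\hat L/\rho,\ \rho/\hat m)\ \text{ in case (a)},\qquad
(a,b)=(\rho/\hat m,\ \hat L/\rho)\ \text{ in case (b)}.
\end{equation*}
In both cases $ab=\kappa$ and $\max(a,b)=\chi(\rho_0)\sqrt\kappa$.

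The classical link with Douglas--Rachford splitting \cite{EB} lets us treat the
two cases together. With $r_t=v_t-Ax_{t+1}$, steps 3--5 of Algorithm~\ref{ADMM}
give
\begin{equation}\label{optimality}
\rho(r_t-u_t)\in\partial\hat f(v_t-r_t),\qquad
\rho u_{t+1}\in\partial\hat g(v_{t+1}),\qquad
u_{t+1}+v_{t+1}=u_t+v_t-\alpha r_t .
\end{equation}
Fix $[v_*,u_*]\in\Omega$ and set, in the respective cases,
\begin{align*}
\text{(a)}\quad&F_1(\xi)=\tfrac1\rho\hat g(\xi)-\ip{u_*}{\xi},&
&F_2(\xi)=\tfrac1\rho\hat f(\xi)+\ip{u_*}{\xi},&
&(\xi_t,p_t)=(v_t,\,u_t-u_*),\\
\text{(b)}\quad&F_1(\xi)=\tfrac1\rho\hat g^*(\rho\xi)-\ip{v_*}{\xi},&
&F_2(\xi)=\tfrac1\rho\hat f^*(-\rho\xi)+\ip{v_*}{\xi},&
&(\xi_t,p_t)=(u_t,\,v_t-v_*).
\end{align*}
Then $\nabla F_2$ is $a$-Lipschitz, and $F_1$ and $F_2$ have a common minimizer,
$v_*$ or $u_*$. We add constants so that both minima are zero. The minimizers of
$F=F_1+F_2$ then form the set $X$ of common zeros, and $\Omega$ becomes
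$X\times\{0\}$ in the variables $(\xi,p)$. Let $d$ be the distance to $X$ and
$\Pi$ the projection onto $X$. Thus $e_t^2=d(\xi_t)^2+\|p_t\|^2$, and the growth
condition is equivalent to
\begin{equation}\label{growth}
d(\xi)^2\le 2b\,F(\xi)\quad\text{for all }\xi .
\end{equation}
With $\zeta_t=\xi_t-r_t$, $s_t=r_t-p_t$ and $w_t=\xi_t+p_t$, the relations
\eqref{optimality} become, for $t\ge0$,
\begin{equation}\label{normal}
r_t=\xi_t-\zeta_t=p_t+s_t,\qquad s_t=\nabla F_2(\zeta_t),\qquad
w_{t+1}=w_t-\alpha r_t,\qquad p_{t+1}\in\partial F_1(\xi_{t+1}).
\end{equation}
Whenever $p_t\in\partial F_1(\xi_t)$, in particular for $t\ge1$, we have
$\xi_t=\prox_{F_1}(w_t)$ and
\begin{equation}\label{DR}
w_{t+1}=(1-\tfrac\alpha2)w_t+\tfrac\alpha2(2\prox_{F_2}-I)(2\prox_{F_1}-I)w_t .
\end{equation}
This map is nonexpansive and fixes every point of $X$. By monotonicity of
$\partial F_1$, the map $w\mapsto(\xi,p)$ is nonexpansive too.

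Our first theorem reduces the rate to three scalar conditions. Its proof compares
each iterate with an exponentially weighted average of the earlier ones. Such a
comparison is a Zames--Falb multiplier \cite{ZF,Lessard}. The fact that averaging
relates primal-dual methods to momentum methods appears in \cite{LanZhou}, and a
moving reference point in the solution set is used for momentum methods in
\cite{ADLR}. Here the averages occur only in the analysis.

\begin{theorem}\label{certificate}
Let Assumption~\ref{assumption} hold, and let $R,\lambda,\mu$ satisfy
\begin{equation}\label{C0}
0<2R\le\lambda\le\tfrac18(2-\alpha),\qquad 0<\mu<\lambda,\qquad \mu\le1/a .
\end{equation}
Define $\delta=\lambda-\mu$ and
\begin{gather*}
\beta=\frac{\lambda-R}{\lambda(1-R)},\qquad
\gamma=\frac{R}{2\lambda-R-\lambda^2/(2-\alpha)},\qquad
k=\frac{\gamma\lambda+\beta bR\lambda^2/\mu}{1-\alpha\lambda},\\
k_p=(1+\gamma)R+k,\qquad k_s=2(1+\gamma)\mu-\gamma\lambda,\qquad
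k_r=2-\alpha-R-k\mu/\delta .
\end{gather*}
Suppose that
\begin{gather}
\frac{\gamma R}{\lambda-R}+\frac{bR}{1-R}\le1,\label{C1}\\
k_s>0,\qquad k_r>0,\qquad \frac1{k_s}+\frac1{k_r}\le\frac1{k_p}.\label{C2}
\end{gather}
Then $e_t\le6\sqrt{1+\gamma+k/\delta}\;\tau^t e_0$ for all $t\ge0$, where
$\tau=\sqrt{1-\alpha R}$.
\end{theorem}

\begin{proof}
The case $t=0$ is trivial. We work with $t\ge1$ and omit the index $t$ where
possible. For a sequence $V$ write $\cL V=(V_{t+1}-\tau^2V_t)/\alpha$. We will
construct $V$ with $\cL V\le0$. Note that \eqref{C0} gives $\lambda<1/4$,
$\alpha\lambda\le1/8$, $\tau^2\ge15/16$, $\gamma>0$ and
\begin{equation}\label{beta}
0<1-\beta=\frac{R(1-\lambda)}{\lambda(1-R)}\le\frac12 .
\end{equation}

Since $\nabla F_2$ is $1/\mu$-Lipschitz, $F_2^*-\frac\mu2\|\cdot\|^2$ is convex.
Let $G$ be its conjugate. Then $F_2$ is a Moreau envelope of $G$
\cite[Thm.~18.15]{BC}:
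\begin{equation}\label{moreau}
F_2(\xi)=\min_\eta\ G(\eta)+\tfrac1{2\mu}\|\xi-\eta\|^2 .
\end{equation}
Hence $G\ge0$, $G=0$ on $X$, and $s\in\partial G(\eta)$ for $\eta=\zeta-\mu s$.
Put
\begin{equation*}
\psi_1=F_1(\xi),\qquad\psi_2=G(\eta),\qquad\psi=(1-R)\psi_1+\psi_2 .
\end{equation*}
For each of the sequences $\theta=\xi,\eta,\psi_1,\psi_2,\psi$ define an average
by $\bar\theta_{t+1}=\bar\theta_t+\alpha\lambda(\theta_t-\bar\theta_t)$. At time
$t=1$ we take $\bar\xi=\bar\eta=\Pi w_1$ and $\bar\psi_1=\bar\psi_2=\bar\psi=0$.
By convexity and by the definition of $\cL$,
\begin{equation}\label{averages}
F_1(\bar\xi)\le\bar\psi_1,\qquad G(\bar\eta)\le\bar\psi_2,\qquad
\cL\bar\theta=\lambda\theta-(\lambda-R)\bar\theta .
\end{equation}
Finally, let
\begin{equation*}
\Delta=\xi-\bar\xi,\qquad \xi^\circ=\bar\xi+\lambda\Delta,\qquad
q=(\bar\eta-\xi^\circ)/\lambda .
\end{equation*}

\emph{Step 1: an identity.}
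Let $o$ be any sequence of vectors, and write $o_{t+1}=o_t+\alpha h_t$. Then
$\cL\|w-o\|^2=-2\ip{r+h}{w-o}+\alpha\|r+h\|^2+R\|w-o\|^2$. By \eqref{normal},
\begin{equation*}
\ip{r}{w-o}=\ip{p}{\xi-o}+\ip{s}{\zeta-o}+\|r\|^2,\qquad
\ip{h}{w-o}=\ip{h}{\xi-o}+\ip{h}{r}-\ip{h}{s}.
\end{equation*}
Expanding also $\|w-o\|^2=\|(\xi-o)+p\|^2$, we obtain
\begin{equation}\label{identity}
\cL\|w-o\|^2=-2(1-R)\ip{p}{\xi-o}-2\ip{s}{\zeta-o-h}+R\|p\|^2+S_1+S_2,
\end{equation}
where $S_1=R\|\xi-o\|^2-2\ip{h}{\xi-o}$ and $S_2=\alpha\|r+h\|^2-2\ip{r}{r+h}$.

\emph{Step 2: comparison with the average.}
Apply \eqref{identity} with $o=\bar\xi$ and $h=\lambda\Delta$, so that
$o+h=\xi^\circ$. We have
\begin{equation}\label{split}
\zeta-\xi^\circ=(\eta-\bar\eta)+\mu s+\lambda q .
\end{equation}
The subgradient inequalities and \eqref{averages} give
$\ip{p}{\Delta}\ge\psi_1-\bar\psi_1$ and
$\ip{s}{\eta-\bar\eta}\ge\psi_2-\bar\psi_2$. Moreover
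$S_1=-(2\lambda-R)\|\Delta\|^2$ and
$S_2=2\ip{h}{r+h}-(2-\alpha)\|r+h\|^2\le\|h\|^2/(2-\alpha)$. Using
$-2\ip{s}{q}\le\|s\|^2+\|q\|^2$, we get
\begin{equation}\label{I}
\cL\|w-\bar\xi\|^2\le2(\bar\psi-\psi)-(2\mu-\lambda)\|s\|^2+\lambda\|q\|^2
+R\|p\|^2-\frac R\gamma\|\Delta\|^2 .
\end{equation}

\emph{Step 3: comparison with a moving solution.}
From now on $o$ denotes the sequence with $o_1=\Pi w_1$ and $h=R(\Pi\xi-o)$.
Since $R\le1$ and $\alpha R\le1$, both $o$ and $o+h$ stay in $X$. Therefore
$\ip{p}{\xi-o}\ge\psi_1$ and $\ip{s}{\zeta-o-h}\ge\psi_2+\mu\|s\|^2$. Completing
the square gives $S_1=R\,d(\xi)^2-\|h\|^2/R$. Maximizing over $h$,
\begin{equation*}
S_2-\frac{\|h\|^2}{R}
=-(2-\alpha)\|r\|^2+2(\alpha-1)\ip{r}{h}-\frac{1-\alpha R}{R}\|h\|^2
\le-\Big(2-\alpha-\frac{R(\alpha-1)^2}{1-\alpha R}\Big)\|r\|^2 .
\end{equation*}
Since $R\le2-\alpha$, we have $(\alpha-1)^2\le1-\alpha R$. So \eqref{identity}
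yields
\begin{equation}\label{II}
\cL\|w-o\|^2\le-2\psi-2\mu\|s\|^2-(2-\alpha-R)\|r\|^2+R\|p\|^2+R\,d(\xi)^2 .
\end{equation}

\emph{Step 4: growth at the averaged point.}
Let $\nu=\bar\xi-\Pi\bar\xi$. The function $d^2$ is convex and has gradient
$2\nu$ at $\bar\xi$. Hence
\begin{equation*}
d(\xi^\circ)^2\ge\|\nu\|^2+2\lambda\ip{\nu}{\Delta},\qquad
\cL\,d(\bar\xi)^2\ge R\|\nu\|^2+2\lambda\ip{\nu}{\Delta}.
\end{equation*}
Add these with weights $\beta R$ and $1-\beta$. By \eqref{beta},
$\lambda(\beta R+1-\beta)=R$, so the right-hand sides add up to
$R\|\nu+\Delta\|^2-R\|\Delta\|^2$. Also $d(\xi)\le\|\nu+\Delta\|$. On the other
hand, convexity of $F_1$, \eqref{moreau} and \eqref{averages} give
\begin{equation*}
F(\xi^\circ)\le\lambda\psi_1+(1-\lambda)\bar\psi_1+\bar\psi_2
+\frac{\lambda^2}{2\mu}\|q\|^2
=\bar\psi+\cL\bar\psi_1+\frac{\lambda^2}{2\mu}\|q\|^2 .
\end{equation*}
Applying \eqref{growth} at $\xi^\circ$, we conclude that
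\begin{equation}\label{III}
R\,d(\xi)^2\le R\|\Delta\|^2+(1-\beta)\,\cL\,d(\bar\xi)^2
+\beta bR\Big(2\bar\psi+2\cL\bar\psi_1+\frac{\lambda^2}{\mu}\|q\|^2\Big).
\end{equation}

\emph{Step 5: the gap between the two averages.}
We have $\lambda(q-p)=\bar\eta-\bar\xi-\lambda(w-\bar\xi)$. In one step this
vector changes by $\alpha\lambda(\eta-\bar\eta-\Delta+r+\lambda\Delta)$. Since
$\zeta-\xi^\circ=(1-\lambda)\Delta-r$, equation \eqref{split} shows that $q-p$
changes by $-\alpha\ell$, where $\ell=\lambda q+\mu s$. Using $R\le\lambda$,
\begin{equation*}
\lambda\,\cL\|q-p\|^2
=-2\lambda\ip{\ell}{q-p}+\alpha\lambda\|\ell\|^2+\lambda R\|q-p\|^2
\le\|\lambda p+\mu s\|^2-(1-\alpha\lambda)\|\ell\|^2 .
\end{equation*}
The Cauchy--Schwarz inequality gives
$\|\ell-\mu s\|^2\le(\delta+\mu)(\|\ell\|^2/\delta+\mu\|s\|^2)$, that is,
$\|\ell\|^2\ge\delta\lambda\|q\|^2-\delta\mu\|s\|^2$. In addition,
$\|\lambda p+\mu s\|^2+\delta\mu\|s\|^2=\lambda\delta\|p\|^2+\lambda\mu\|r\|^2$.
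Substituting and dividing by $\lambda\delta$,
\begin{equation}\label{IV}
\frac1\delta\,\cL\|q-p\|^2\le\|p\|^2+\frac\mu\delta\|r\|^2
-(1-\alpha\lambda)\|q\|^2 .
\end{equation}

\emph{Step 6: the Lyapunov function.}
Let
\begin{equation*}
V=\|w-o\|^2+\gamma\|w-\bar\xi\|^2+\frac k\delta\|q-p\|^2
+\frac{2(1+\gamma)}{\lambda}\bar\psi-2\beta bR\,\bar\psi_1
-(1-\beta)\,d(\bar\xi)^2 .
\end{equation*}
Add \eqref{I}, \eqref{II}, \eqref{III} and \eqref{IV} with weights
$\gamma,1,1,k$, and use \eqref{averages} for $\cL\bar\psi$. The terms in
$d(\xi)^2$, $\|\Delta\|^2$, $\|q\|^2$ and $\psi$ cancel, leaving
\begin{equation*}
\cL V\le k_p\|p\|^2-k_s\|s\|^2-k_r\|r\|^2
+\frac{2(\lambda-R)}{\lambda}
\Big(\frac{\gamma R}{\lambda-R}+\frac{bR}{1-R}-1\Big)\bar\psi .
\end{equation*}
The last term is nonpositive by \eqref{C1}. The sum of the others is nonpositive
by \eqref{C2}, because
$\|p\|^2=\|r-s\|^2\le(k_s^{-1}+k_r^{-1})(k_s\|s\|^2+k_r\|r\|^2)$. Hence
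$V_t\le\tau^{2(t-1)}V_1$. At $t=1$ we have $q-p=\Pi w_1-w_1$, so
$V_1=(1+\gamma+k/\delta)\,d(w_1)^2$.

\emph{Step 7: from $V$ to the error.}
By \eqref{C1}, $\beta bR\le1-R$, so the two terms of $V$ containing $\bar\psi$
and $\bar\psi_1$ have a nonnegative sum. Since $o\in X$ and
$\ip{p}{\xi-o}\ge0$, we also have $\|w-o\|^2\ge e_t^2$. Writing
$W_t=\tau^{t-1}\sqrt{V_1}$ and using \eqref{beta}, we find
\begin{equation*}
e_t^2\le W_t^2+\tfrac12\,d(\bar\xi_t)^2 .
\end{equation*}
We claim that $d(\bar\xi_t)\le5W_t$, which implies $e_t\le3.7\,W_t$. The claim is
clear for $t=1$. If it holds at time $t$, convexity of $d$ gives
\begin{equation*}
d(\bar\xi_{t+1})\le(1-\alpha\lambda)\,d(\bar\xi_t)+\alpha\lambda e_t
\le5(1-0.26\,\alpha\lambda)W_t\le5W_{t+1},
\end{equation*}
because $\tau>0.96$ and so $1-\tau=\alpha R/(1+\tau)\le0.26\,\alpha\lambda$.

It remains to bound $d(w_1)$. By \eqref{normal},
$w_1=(1-\frac\alpha2)(\xi_0+p_0)+\frac\alpha2(\zeta_0-s_0)$. For $\pi=\Pi\xi_0$
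we have $\ip{s_0}{\zeta_0-\pi}\ge0$, and therefore
$\|\zeta_0-s_0-\pi\|\le\|\zeta_0+s_0-\pi\|=\|\xi_0-\pi-p_0\|$. Both vectors
$\xi_0-\pi\pm p_0$ have norm at most $\sqrt2\,e_0$, so $d(w_1)\le\sqrt2\,e_0$.
The theorem follows from $3.7\sqrt2/0.96<6$.
\end{proof}

Solving the scalar conditions gives the counterpart of \eqref{old_rate}, which is
our main result.

\begin{corollary}\label{explicit}
Under Assumption~\ref{assumption}, for all $\rho>0$, $0<\alpha<2$ and $t\ge0$,
\begin{equation}\label{new_rate}
e_t\le13\,\tau^t e_0,\qquad
\tau^2=1-\frac{\alpha}{\frac32\chi(\rho_0)\sqrt\kappa+\frac{16}{2-\alpha}} .
\end{equation}
Moreover, for fixed $\alpha$ and $\rho_0$ and all sufficiently large $\kappa$,
there is a constant $C$, depending only on $\rho_0$, such that
\begin{equation}\label{asymptotic_rate}
e_t\le C\tau^te_0,\qquad
\tau^2=1-\frac{\alpha}{(\rho_0+\rho_0^{-1})\sqrt\kappa}.
\end{equation}
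\end{corollary}

\begin{proof}
For \eqref{new_rate}, take $1/R=\frac32\max(a,b)+\frac{16}{2-\alpha}$,
$\lambda=2R$ and $\mu=\frac32R$. Then \eqref{C0} holds. Let
$\epsilon=R/(2-\alpha)<1/16$. We have $R\le2\epsilon$, $\alpha R\le\epsilon$ and
$bR\le\frac23(1-16\epsilon)$. Consequently
\begin{equation*}
\frac13\le\gamma=\frac1{3-4\epsilon}\le\frac13+\frac\epsilon2,\qquad
2\beta bR=\frac{bR}{1-R}\le\frac23(1-14\epsilon),
\end{equation*}
which proves \eqref{C1}. Next,
\begin{equation*}
\frac kR\le\frac{\frac23+\epsilon+\frac89(1-14\epsilon)}{1-2\epsilon}
=\frac{14-103\epsilon}{9(1-2\epsilon)}\le\frac{14}9-8\epsilon .
\end{equation*}
It follows that $k_p\le(3-8\epsilon)R$, that $k_s=(3+\gamma)R\ge\frac{10}3R$, and
that $k_r\ge(\epsilon^{-1}-6)R\ge\frac{5R}{8\epsilon}$. Thus
\begin{equation*}
k_p\Big(\frac1{k_s}+\frac1{k_r}\Big)
\le(3-8\epsilon)\Big(\frac3{10}+\frac{8\epsilon}5\Big)
=1-\frac{(1-8\epsilon)(1-16\epsilon)}{10}\le1,
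\end{equation*}
which proves \eqref{C2}. Finally, $1+\gamma+k/\delta\le40/9$ and
$6\sqrt{40/9}<13$.

For \eqref{asymptotic_rate}, take $R=1/(a+b)$, $\mu=1/a$ and $\lambda=\mu+R$. As
$\kappa\to\infty$, the ratio $\omega=\mu/R>1$ stays fixed, $bR=1-1/\omega$ and
$R\to0$. So \eqref{C0} eventually holds, and
\begin{equation*}
\gamma\to\frac1{2\omega+1},\qquad
\frac kR\to\frac{\omega+1}{2\omega+1}+\frac{\omega^2-1}{\omega},\qquad
\frac{k_s-k_p}{R}\to\frac{(\omega^2-1)(2\omega-1)}{\omega(2\omega+1)}>0,\qquad
k_r\to2-\alpha .
\end{equation*}
Since $R/k_r\to0$, condition \eqref{C2} eventually holds. The left side of
\eqref{C1} tends to $1-\frac1\omega+\frac1{\omega(2\omega+1)}<1$. Since
$\delta=R$, the prefactor has a finite limit that depends only on $\omega$.
\end{proof}

Two consequences of \eqref{DR} are useful. First, for $j\ge t\ge1$ we have
$\|\varphi_j-\varphi_t\|\le\|w_j-w_t\|\le2d(w_t)\le3e_t$. So $\varphi_t$
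converges at rate $\tau$ to a single point of $\Omega$, and $z_t$ converges at
the same rate if $B$ has full column rank. Second, the proof uses \eqref{growth}
only at the points $\xi^\circ_t$, which lie in the ball of radius $d(w_1)$ around
$\Pi w_1$. Growth on that ball is therefore enough. This covers the lasso with an
arbitrary design matrix, whose objective grows quadratically on bounded sets
\cite{BNPS}.

For large $\kappa$, the gap $1-\tau$ in \eqref{new_rate} is about one third of
the gap in \eqref{old_rate}. The following theorem shows that a loss of one half
is unavoidable in our larger class, and so is the term $1/(2-\alpha)$.

\begin{theorem}\label{lower}
Fix $0<\alpha<2$, $\rho$, $\hat m$, $\hat L$ and one of the cases (a), (b).
Suppose that there are $C$ and $0<\tau<1$ such that $e_t\le C\tau^te_0$ for all
problems in this case, all initial points and all $t$. Then
\begin{equation}\label{lower_rate}
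N:=\frac{\alpha}{1-\tau^2}\ \ge\ \max\left\{\frac1{2-\alpha},\
\frac{\chi(\rho_0)\sqrt\kappa}{1+\min\big(1,\,2\chi(\rho_0)/\sqrt\kappa\big)}
\right\}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to give examples of $F_1$ and $F_2$. Any such pair comes from a
problem \eqref{problem} with $A=I$, $B=-I$ and $c=0$. In case (a) take
$f=\rho F_2$ and $g=\rho F_1$. In case (b) take $f(x)=\rho F_2^*(-x)$ and
$g=\rho F_1^*$. In all three examples below, $X=\{0\}$.

\emph{First example.}
On $\mathbb R$, let $F_1$ be the indicator of $\{0\}$ and let
$F_2(\xi)=\frac\sigma2\xi^2$ with $\sigma\in\{0,a\}$. Then
$w_{t+1}=(1-\frac\alpha{1+\sigma})w_t$ and $e_t=|w_t|$. The two values of
$\sigma$ give $N\ge1/(2-\alpha)$ and $N\ge a/2$.

\emph{Second example.}
We show that $N\ge b$. Since $N\ge\alpha$, we may assume that
$\vartheta=\frac{2b-\alpha}{2b+\alpha}$ is positive. On $\mathbb R^n$ let
$y_i=\vartheta^{i/2}$ and $F_2=0$. Let $F_1(\xi)=\ip{y}{\xi}$ on the convex set
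$\{\xi\ge0:\|\xi\|^2\le2b\ip{y}{\xi}\}$, and $F_1=+\infty$ elsewhere. Then
\eqref{growth} holds. Define
\begin{equation*}
\xi_{t,i}=\alpha\max(i-t,0)\,y_i,\qquad p_{t,i}=(1-\alpha)^{\max(t-i,0)}\,y_i .
\end{equation*}
These sequences satisfy $w_{t+1}=w_t-\alpha p_t$. For $t<n$,
\begin{equation*}
\frac{\|\xi_t\|^2}{\ip{y}{\xi_t}}
=\alpha\,\frac{\sum_{j=1}^{n-t}j^2\vartheta^j}{\sum_{j=1}^{n-t}j\vartheta^j}
\le\alpha\,\frac{\sum_{j\ge1}j^2\vartheta^j}{\sum_{j\ge1}j\vartheta^j}
=\alpha\,\frac{1+\vartheta}{1-\vartheta}=2b,
\end{equation*}
because a weighted mean of $j$ increases when larger values of $j$ are included.
So every $\xi_t$ is in the domain of $F_1$. Also $p_t\le y$, with equality in the
coordinates where $\xi_t$ is positive, so $p_t\in\partial F_1(\xi_t)$. Hence
\eqref{normal} holds with $s_t=0$. For $n=t+1$ we have
$e_t^2\ge\alpha^2\vartheta^{t+1}$, while $e_0$ is bounded independently of $n$.
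Letting $t\to\infty$ gives $\tau^2\ge\vartheta$, that is, $N\ge b+\alpha/2$.

\emph{Third example.}
Suppose $\kappa\ge1$. On $\mathbb R^2$ let
$F_2(\xi)=\frac12\xi^T\mathrm{diag}(a,0)\,\xi$, and let $F_1$ be the indicator of
the line spanned by the unit vector $(\kappa^{-1/2},(1-1/\kappa)^{1/2})$. On this
line $F(\xi)=\|\xi\|^2/(2b)$, so \eqref{growth} holds. Here $e_t=\|w_t\|$, and
\eqref{DR} is the linear map $(1-\frac\alpha2)I+\frac\alpha2M$, where $M$ is
$\mathrm{diag}(\frac{1-a}{1+a},1)$ times the reflection in the line. We have
$\det M=\frac{a-1}{a+1}$ and
$\operatorname{tr}M=\frac{2a}{1+a}(1-\frac2\kappa)$. The squared spectral radius
of a $2\times2$ matrix is at least its determinant, so
\begin{equation*}
\tau^2\ge(1-\tfrac\alpha2)^2+\tfrac\alpha2(1-\tfrac\alpha2)\operatorname{tr}M
+\tfrac{\alpha^2}4\det M
=1-\frac{\alpha}{1+a}\Big(1+\frac{2-\alpha}{b}\Big).
\end{equation*}
Thus $N\ge a/(1+2/b)$.

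If $b\ge a$, the first two examples prove \eqref{lower_rate}. If $a>b$, then
$a=\chi(\rho_0)\sqrt\kappa$ and $b=\sqrt\kappa/\chi(\rho_0)$. The first example
suffices when $b\le2$. When $b>2$ we have $\kappa>1$, and the third example
applies.
\end{proof}

So the value of $N$ in \eqref{new_rate} is optimal up to an absolute constant for
all $\alpha$, $\rho_0$ and $\kappa$. As $\kappa\to\infty$ with $\alpha$ and
$\rho_0$ fixed, Corollary~\ref{explicit} is optimal up to the factor
$\min\big(\frac32,\,1+\chi(\rho_0)^{-2}\big)$, which tends to $1$ for both large
and small $\rho_0$.

The third example also shows why a one-step contraction of $e_t$ is not enough.
Start with $\xi_0$ on the line and $p_0=0$. The second coordinate of $r_0=s_0$
vanishes, so $w_1$ and $w_0$ have the same second coordinate. Hence
\begin{equation}\label{one_step}
e_1^2\ge(1-1/\kappa)\,e_0^2\qquad\text{for every $\alpha$ and $\rho$.}
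\end{equation}

We now pass from the worst case to a single problem, and compare ADMM with GD. By
GD we mean the proximal gradient iteration
$\xi\mapsto\prox_{F_1/a}(\xi-\nabla F_2(\xi)/a)$. This is the usual method on $P$
with step $1/\hat L$ in case (a), and on $D$ with step $\hat m$ in case (b), so
it does not depend on $\rho$. Let $T_{\mathrm{ADMM}}$ be the least $t\ge1$ such
that $e_t\le e_0/4$ from every initial point. Let $T_{\mathrm{GD}}$ be the least
$t\ge1$ such that $t$ steps of GD reduce the distance to the minimizers by a
factor $4$ from every initial point. Either may be infinite. The comparison in
\cite{FB} is between worst-case rates, whereas the next one holds for each
problem separately.

\begin{theorem}\label{instance}
Fix a problem that satisfies Assumption~\ref{assumption}, except possibly for the
growth condition. Let $b_*\in[0,\infty]$ be the infimum of the $b>0$ for which
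\eqref{growth} holds. Then
\begin{equation}\label{two_sided}
\frac{3b_*}{8\alpha}\ \le\ T_{\mathrm{ADMM}}\ \le\
1+\frac1\alpha\Big(12\max(a,b_*)+\frac{128}{2-\alpha}\Big).
\end{equation}
Furthermore, for $\alpha=1$ and a suitable $\rho$,
\begin{equation}\label{versus}
T_{\mathrm{ADMM}}\le129+20\sqrt{T_{\mathrm{GD}}}.
\end{equation}
\end{theorem}

\begin{proof}
If $b_*<\infty$, apply \eqref{new_rate} with $b=\max(a,b_*)$. Writing
$\tau^2=1-\alpha R$, we have $13\tau^t\le13\exp(-4)<1/4$ as soon as
$t\ge8/(\alpha R)$. This is the upper bound in \eqref{two_sided}.

For the rest we use the known fact that an error bound implies growth \cite{DL},
in the form
\begin{equation}\label{error_bound}
d(\xi)\le E\,\|p+\nabla F_2(\xi)\|\ \text{ whenever }p\in\partial F_1(\xi)
\qquad\Longrightarrow\qquad b_*\le2E .
\end{equation}
To verify it, take $\xi\notin X$, put $\epsilon=d(\xi)/(2E)$, and let $\xi'$
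minimize $F+\epsilon\|\cdot-\xi\|$. Then $F$ has a subgradient of norm at most
$\epsilon$ at $\xi'$, so $d(\xi')\le d(\xi)/2$. Hence
$F(\xi)\ge\epsilon\|\xi'-\xi\|\ge d(\xi)^2/(4E)$, as claimed.

Suppose $T=T_{\mathrm{ADMM}}$ is finite, and let $p_0\in\partial F_1(\xi_0)$. This
pair is an admissible initial point, because the domain of $\hat g$ lies in
$c+\operatorname{range}B$. By nonexpansiveness,
\begin{equation*}
\tfrac34\,d(\xi_0)\le e_0-e_T\le\|\varphi_T-\varphi_0\|\le\|w_T-w_0\|
\le\alpha T\|r_0\| .
\end{equation*}
Monotonicity of $\nabla F_2$ gives
$\ip{p_0+\nabla F_2(\xi_0)}{r_0}\ge\ip{p_0+s_0}{r_0}=\|r_0\|^2$, and so
$\|r_0\|\le\|p_0+\nabla F_2(\xi_0)\|$. Now \eqref{error_bound} with
$E=\frac43\alpha T$ gives the lower bound in \eqref{two_sided}.

The GD map is nonexpansive as well. Since $\xi_0=\prox_{F_1/a}(\xi_0+p_0/a)$, it
moves $\xi_0$ by at most $\|p_0+\nabla F_2(\xi_0)\|/a$. The same argument
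therefore gives $b_*\le8T_{\mathrm{GD}}/(3a)$. If $T_{\mathrm{GD}}<\infty$,
choose $\rho$ so that $a=\sqrt{8T_{\mathrm{GD}}/3}$. Then $b_*\le a$, and
\eqref{versus} follows from \eqref{two_sided}.
\end{proof}

In particular, $T_{\mathrm{ADMM}}$ is finite if and only if quadratic growth
holds. Equivalences of this kind are known \cite{ZAK,AZ}. What \eqref{two_sided}
adds is that both sides are linear in $b_*$. Whenever
$b_*\ge\max(a,\frac1{2-\alpha})$, the iteration count of the given problem is
$b_*/\alpha$ up to absolute constants.

\section{Numerical Results}

Table~\ref{table} illustrates the size of the bounds for $\alpha=1$ and
$\rho_0=1$. Its entries are evaluations of the formulas above and involve no
simulation. We list $1/(1-\tau^2)$, which is asymptotically the number of
iterations per unit decrease of $\log e_t^2$.

\begin{table}[h]
\centering
\caption{Values of $1/(1-\tau^2)$ for $\alpha=1$ and $\rho_0=1$.}\label{table}
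\begin{tabular}{l|l|r|r|r}
Hypotheses & Bound & $\kappa=10^2$ & $\kappa=10^4$ & $\kappa=10^6$\\ \hline
Assumption~\ref{assumption} & limit of one-step contraction, \eqref{one_step}
 & $100$ & $10\,000$ & $1\,000\,000$\\
Assumption~\ref{assumption} & upper bound, \eqref{new_rate}
 & $31$ & $166$ & $1516$\\
Assumption~\ref{assumption} & lower bound, second example of Theorem~\ref{lower}
 & $10.5$ & $100.5$ & $1000.5$\\
Theorem~\ref{old} & exact rate, \eqref{old_rate}
 & $5.8$ & $50.8$ & $500.8$
\end{tabular}
\end{table}

The tuning rule of \cite{FB} carries over with one change. The bound
\eqref{new_rate} is still smallest at $\rho=\sqrt{\hat m\hat L}$, and
over-relaxation still gains a factor close to $2$ for large $\kappa$. However,
$\alpha$ must now stay below $2$, since the first example of Theorem~\ref{lower}
with $\sigma=0$ does not converge at $\alpha=2$. The choice
$\alpha=2-\kappa^{-1/4}$ gives $\tau=1-(\frac23+o(1))/\sqrt\kappa$.

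\section{Conclusion}

The square-root rate of over-relaxed ADMM does not depend on having smoothness,
strong convexity and an invertible constraint matrix together. One regularity
property of $\hat f$, combined with quadratic growth, gives the explicit bound
\eqref{new_rate} for every $\rho>0$ and $0<\alpha<2$. The growth condition is
necessary, and the bound has the optimal order in all its parameters.

Where Theorem~\ref{old} applies, both bounds are available. Formula
\eqref{old_rate} is sharper when the two condition numbers coincide, while
\eqref{new_rate} can be better by an arbitrary factor when they do not. We have
not optimized the constants $13$ and $16$. We have also not determined the exact
leading constant of $N/\sqrt\kappa$ at $\rho_0=1$, which our results place
between $1$ and $3/2$.

\begin{thebibliography}{99}

\bibitem{Lessard} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of
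optimization algorithms via integral quadratic constraints,'' \emph{SIAM J.
Optim.}, vol.~26, 2016.

\bibitem{Nishihara} R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard, and M.~I.
Jordan, ``A general analysis of the convergence of ADMM,'' in \emph{ICML}, 2015.

\bibitem{FB} G.~Fran\c{c}a and J.~Bento, ``An explicit rate bound for
over-relaxed ADMM,'' in \emph{IEEE ISIT}, 2016, arXiv:1512.02063.

\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection
for Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Automat. Control},
vol.~62, 2017.

\bibitem{ZAK} M.~Zamani, H.~Abbaszadehpeivasti, and E.~de Klerk, ``The exact
worst-case convergence rate of the alternating direction method of multipliers,''
arXiv:2206.09865.

\bibitem{PVZ} J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga, ``Linear convergence of
the Douglas-Rachford algorithm via a generic error bound condition,''
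arXiv:2111.06071.

\bibitem{AZ} H.~Abbaszadehpeivasti and M.~Zamani, ``On the convergence rate of
the Douglas-Rachford splitting algorithm,'' arXiv:2509.06676.

\bibitem{DengYin} W.~Deng and W.~Yin, ``On the global and linear convergence of
the generalized alternating direction method of multipliers,'' \emph{J. Sci.
Comput.}, vol.~66, 2016.

\bibitem{Giselsson} P.~Giselsson, ``Tight global linear convergence rate bounds
for Douglas-Rachford splitting,'' arXiv:1506.01556.

\bibitem{BR} L.~Brice\~no-Arias and F.~Rold\'an, ``Optimal leveraging of
smoothness and strong convexity for Peaceman--Rachford splitting,''
arXiv:2601.12190.

\bibitem{MLG} M.~Ma, B.~Li, and G.~B. Giannakis, ``Tight linear convergence rate
of ADMM for decentralized optimization,'' arXiv:1905.10456.

\bibitem{NNG} I.~Necoara, Yu.~Nesterov, and F.~Glineur, ``Linear convergence of
first order methods for non-strongly convex optimization,'' \emph{Math.
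Program.}, vol.~175, 2019.

\bibitem{DLY} L.~Ding, H.~Lu, and J.~Yang, ``On the local linear convergence of
operator splitting methods for conic programming,'' arXiv:2608.16054.

\bibitem{ADLR} J.-F. Aujol, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre,
``Heavy ball momentum for non-strongly convex optimization,'' arXiv:2403.06930.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford
splitting method and the proximal point algorithm for maximal monotone
operators,'' \emph{Math. Program.}, vol.~55, 1992.

\bibitem{ZF} G.~Zames and P.~L. Falb, ``Stability conditions for systems with
monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6,
1968.

\bibitem{LanZhou} G.~Lan and Y.~Zhou, ``An optimal randomized incremental
gradient method,'' \emph{Math. Program.}, vol.~171, 2018.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
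Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{BNPS} J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter, ``From
error bounds to the complexity of first-order descent methods for convex
functions,'' \emph{Math. Program.}, vol.~165, 2017.

\bibitem{DL} D.~Drusvyatskiy and A.~S. Lewis, ``Error bounds, quadratic growth,
and linear convergence of proximal methods,'' \emph{Math. Oper. Res.}, vol.~43,
2018.

\end{thebibliography}

\end{document}
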